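# Subquadratic Approximation of Maximum Flows in Acyclic Generalized Processing Networks

Claude

*Autonomous unpublished manuscript*

In a generalized processing network, each edge has a capacity and may carry at most a prescribed fraction of the flow that leaves its tail. For acyclic networks with $m$ edges, Holzhauser, Krumke, and Thielen showed that a $(1-\varepsilon)$-approximate maximum flow can be computed in $\mathcal O(\varepsilon^{-2}m^2\log m)$ time. We give a deterministic algorithm that needs only
$$m^{7/4+o(1)}\cdot\varepsilon^{-1}\cdot\log^{\mathcal O(1)}(mU/\varepsilon)$$
arithmetic operations on acyclic networks with integral capacities of at most $U$. The computed flow satisfies all constraints exactly, and the bound is independent of the flow ratios. Unlike the earlier bound, it depends polylogarithmically on $U$. For two-terminal series-parallel graphs, we also reduce the time for computing an exact maximum flow from $\mathcal O(m(n+\log m))$, where $n$ is the number of nodes, to the optimal $\mathcal O(m)$.

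## 1 Introduction

Processing networks describe systems, such as refineries, in which material must be divided in certain proportions. In the generalized model, these proportions are upper bounds. The model contains both the traditional maximum flow problem and all packing linear programs, even if the graph is acyclic.

The known approximation scheme performs roughly $m/\varepsilon^2$ augmentations. Each of them respects the flow ratios and requires a pass over the whole network. We proceed differently and maintain two vectors. The first obeys flow conservation and the capacities, and the second obeys the flow ratios. The two vectors are driven towards each other by traditional minimum cost flow computations.

Two facts make this fast. First, relative errors in the splitting of flow largely cancel in an acyclic network, so it suffices to bound their Euclidean norm rather than their sum. Second, this norm can be reduced to $\delta$ in about $m^{3/4}/\delta$ rounds, although the magnitudes of the flow values are not known in advance. The second fact holds for any two intersecting compact convex sets of positive vectors, up to factors polylogarithmic in the range of the coordinates.

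### 1.1 Previous Work

Processing networks go back to Schaefer and Koene; see Holzhauser (2016, Section 6.1.1) for their history. The generalized model is due to Holzhauser, Krumke, and Thielen (2017), whose results we cite by their numbers in Holzhauser (2016). They obtained a fully polynomial-time approximation scheme (FPTAS) with running time $\mathcal O(\varepsilon^{-2}m^2\log m)$ for acyclic graphs (Theorem 6.17). For series-parallel graphs, they gave exact algorithms with running times $\mathcal O(m^2)$ and $\mathcal O(m(n+\log m))$ (Theorems 6.31 and 6.37). Holzhauser and Krumke (2016) derived the same bound for acyclic graphs from a general packing framework.

The problem is a linear program with $\mathcal O(m)$ variables and constraints. Solvers based on fast matrix multiplication (Cohen et al., 2019) have bounds that are at least quadratic in $m$, whatever the exponent of matrix multiplication. The recent strongly polynomial algorithms for linear programming (OpenAI, 2026; Li et al., 2026) have much larger exponents. For linear programs of small treewidth, Dong et al. (2021) achieve nearly linear time, with a dependence on the accuracy and the numerical data. We know of no earlier FPTAS for acyclic networks whose running time is subquadratic in $m$, even for polynomially bounded capacities. Our comparisons are in terms of $m$. On dense graphs, an interior point method that reduces its linear systems to dimension $\mathcal O(n)$ can be faster.

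We build on several earlier ideas.

- Minimum cost flows can be computed in almost linear time (Chen et al., 2022; van den Brand et al., 2023). Chen, Graur, and Sidford (2025) used convex flow problems as subroutines of an accelerated method for multicommodity flows. This is the closest precedent for our general strategy.
- Our iteration is a variant of the alternating direction method of multipliers with an entropic proximal term (cf. Wang and Banerjee, 2014). Its step length search resembles that of Monteiro and Svaiter (2013), and its logarithmic reward resembles the use of barriers by Lee et al. (2020). The count of short steps follows the spirit of width reduction (Christiano et al., 2011).
- The cancellation of errors adapts the composition argument of differential privacy (Dwork et al., 2010; Mironov, 2017).
- Solving convex flow problems through piecewise linear approximations is classical (cf. Hochbaum and Shanthikumar, 1990).
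- The series-parallel algorithm adapts the prune-and-search method of Carlson and Eppstein (2006) for maximum-mean subtrees.

### 1.2 Outline

Section 2 fixes the notation. In Section 3, we show how two nearly equal vectors yield an exactly feasible flow in an acyclic network. In Section 4, we compute such vectors and obtain the main result, Theorem 4.6. It improves the earlier FPTAS by a factor of at least $m^{1/4-o(1)}$ whenever $\log U\le m^{o(1)}$. Section 5 contains the linear-time algorithm for series-parallel graphs and is independent of Sections 3 and 4. Table 1 in Section 6 summarizes the results.

## 2 Preliminaries

Let $G=(V,E)$ be a directed acyclic graph with $n$ nodes, $m$ edges, no isolated nodes, a source $s$, and a sink $t$. Parallel edges are allowed. Each edge $e$ has a *capacity* $u_e\in\{0,\dots,U\}$ and a rational *flow ratio* $\alpha_e\in(0,1]$. The sets of edges leaving and entering $v$ are $\delta^+(v)$ and $\delta^-(v)$. For $x\in\mathbb R^E$, we write $x(v):=\sum_{e\in\delta^+(v)}x_e$.

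**Definition 2.1 (Feasible flow, flow value):**
A vector $x\in\mathbb R^E_{\ge0}$ is a *feasible flow* if inflow equals outflow at each node other than $s$ and $t$, and if $x_e\le u_e$ and $x_e\le\alpha_e x(v)$ for each node $v$ and each $e\in\delta^+(v)$. Its *value* is the net inflow at $t$. The maximum value is denoted by $\mathrm{OPT}$. ◁

In Sections 3 and 4, we use the following normalization.

**Assumption 2.2:** All capacities are at least one, no edge leaves $t$, and $\sum_{e\in\delta^+(v)}\alpha_e\ge1$ for each $v\ne t$. ◁

This can be established in linear time. A flow of positive value in an acyclic graph decomposes into $s$-$t$-paths. We may therefore delete the edges leaving $t$, as well as those of capacity zero. If the ratios at some $v\neq t$ sum to less than one, then $x(v)=0$ in every feasible flow. We delete such nodes in reverse topological order. If $s$ is deleted, then $\mathrm{OPT}=0$.

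**Definition 2.3 ($d$-flow, splitting, flow distribution scheme):**
For *supplies* $d\in\mathbb R_{\ge0}^{V\setminus\{t\}}$, a vector $x\in\mathbb R^E_{\ge0}$ is a *$d$-flow* if $x(v)=d_v+\sum_{e\in\delta^-(v)}x_e$ for all $v\ne t$. A *splitting* is a vector $\pi\in\mathbb R^E_{\ge0}$ with $\pi(v)=1$ for all $v\ne t$. It is a *flow distribution scheme* if $\pi\le\alpha$. ◁

For each splitting $\pi$, there is a unique $d$-flow $x$ with $x_e=\pi_e x(v)$ for all $v$ and $e\in\delta^+(v)$. We denote it by $f(\pi,d)$. It can be computed in $\mathcal O(m)$ time in topological order. By acyclicity, every $d$-flow satisfies $x(v)\le\sum_{v'}d_{v'}$ at each node $v$.

Under Assumption 2.2, the splitting $\beta^0$ with $\beta^0_e:=\alpha_e/\alpha(v)$ for $e\in\delta^+(v)$ is a flow distribution scheme. Sending one unit from $s$ along $\beta^0$ is feasible. Hence, $1\le\mathrm{OPT}\le mU$.

As in the results that we improve, running times count arithmetic operations and comparisons. All numbers that occur have polynomial encoding length. We use the following result.

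**Theorem 2.4 (van den Brand et al. (2023)):**
Consider a traditional minimum cost flow problem with $m$ edges whose demands, capacities, and costs are integers of absolute value at most $K$, where $K\ge2$. An optimal integral flow can be computed deterministically in $m^{1+o(1)}\log^2K$ time. □

## 3 Structural Results

We first bound the effect of perturbing the way in which flow is split. The bound depends only on the Euclidean norm of the perturbation.

**Lemma 3.1:**
Let $x$ be a $d$-flow, where all supplies are positive and sum to $D$. Let $\rho\in\mathbb R^E$ satisfy $\|\rho\|_2\le\theta$ for some $\theta\in(0,1)$. Let $\pi'$ be the splitting that is proportional to $x_e\exp(\rho_e)$ at each node. Then
$$f(\pi',d)_e\le(2D)^\theta x_e^{1-\theta}\qquad\text{for all }e\in E.$$

**Proof:** Let $\pi_e:=x_e/x(v)$ for $e\in\delta^+(v)$, so that $x=f(\pi,d)$. Consider a random path that starts at $v$ with probability $d_v/D$ and then chooses edges according to $\pi$ until it reaches $t$. Let $I_e$ indicate that the path uses $e$, and let $Z$ be the product of $\pi'_e/\pi_e$ over its edges. Since $\pi$ and $\pi'$ have the same support,
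$$x_e=D\cdot\mathbb E[I_e]\qquad\text{and}\qquad f(\pi',d)_e=D\cdot\mathbb E[ZI_e].$$

Put $q:=1/\theta$. For $v\neq t$, let $r_v:=\max_{e\in\delta^+(v)}|\rho_e|$ and $\bar\rho_v:=\sum_{e\in\delta^+(v)}\pi_e\rho_e$. Jensen's inequality gives $\pi'_e\le\pi_e\exp(\rho_e-\bar\rho_v)$ for $e\in\delta^+(v)$. By Hoeffding's lemma for a random variable with values in $[-r_v,r_v]$,
$$\sum_{e\in\delta^+(v):\,\pi_e>0}\pi_e\left(\frac{\pi'_e}{\pi_e}\right)^q\le\sum_{e\in\delta^+(v)}\pi_e\exp\bigl(q(\rho_e-\bar\rho_v)\bigr)\le\exp(q^2r_v^2/2).$$

The path visits each node at most once. Induction in reverse topological order therefore yields
$$\mathbb E[Z^q]\le\exp\Bigl(\frac{q^2}{2}\sum_{v\neq t}r_v^2\Bigr)\le\exp(1/2)<2.$$
Hölder's inequality now gives $\mathbb E[ZI_e]\le2^\theta(x_e/D)^{1-\theta}$, and multiplying by $D$ proves the lemma. □

From now on, let $\varepsilon\le1/4$ be the reciprocal of a positive integer, and set
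$$\Gamma:=2mU,\qquad\sigma:=\frac\varepsilon n,\qquad\gamma:=\frac{\sigma^2}{4m\Gamma},\qquad\delta:=\frac{\varepsilon}{6\lceil\log_2(2\Gamma)\rceil}.\tag{1}$$

For a target value $F\in[0,mU]$, let $d^F:=F\mathbf 1_s+\sigma\mathbf 1$. Thus, the source supplies $F$ units, and each node other than $t$ supplies $\sigma$ additional units. These small supplies will absorb additive errors. The total supply is at most $\Gamma$. We distribute the constraints over two polytopes:
$$\begin{aligned}X_F&:=\{x:\ x\text{ is a }d^F\text{-flow and }x\le u\},\\ Y&:=\{y\in\mathbb R^E_{\ge0}:\ y(v)\le\Gamma\text{ and }y_e\le\alpha_ey(v)\text{ for all }v\text{ and }e\in\delta^+(v)\}.\end{aligned}$$

**Lemma 3.2:**
If $F\le(1-\varepsilon)\mathrm{OPT}$, then $X_F\cap Y\ne\emptyset$.

**Proof:** Scale a maximum flow to value $F$ and add $f(\beta^0,\sigma\mathbf 1)$. The sum is a $d^F$-flow, so at most $\Gamma$ units leave each node. It obeys the flow ratios because both summands do. Each edge $e$ carries at most $(1-\varepsilon)u_e+n\sigma\le u_e$ units. □

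Conversely, an approximate common point is enough to construct a flow.

**Theorem 3.3:**
Suppose that $x\in X_F$ and $y\in Y$ satisfy
$$\sum_{e\in E}\left(\frac{x_e-y_e}{x_e+y_e+2\gamma}\right)^2\le\delta^2.\tag{2}$$
Then a feasible flow of value $F/(1+2\varepsilon)$ can be computed from $y$ in $\mathcal O(m)$ time.

**Proof:** Let $\rho_e:=\ln\frac{y_e+\gamma}{x_e+\gamma}$. Since $\bigl|\ln\frac{1+r}{1-r}\bigr|\le3|r|$ for $|r|\le1/2$, we have $\|\rho\|_2\le3\delta<\ln2$. Put $y'_e:=x_e\exp(\rho_e)$. Then
$$|y_e-y'_e|=\gamma\,|\exp(\rho_e)-1|\le\gamma,\qquad y'(v)\ge x(v)/2\ge\sigma/2\quad(v\ne t).$$
As $m\gamma<\sigma/2$, it follows that $y(v)>0$ for all $v\ne t$.

Define splittings by $\beta_e:=y_e/y(v)$ and $\pi'_e:=y'_e/y'(v)$ for $e\in\delta^+(v)$. Since $y\in Y$, the splitting $\beta$ is a flow distribution scheme. Moreover,
$$\sum_{e\in E}|\beta_e-\pi'_e|\le\sum_{v\ne t}\frac{2}{y'(v)}\sum_{e\in\delta^+(v)}|y_e-y'_e|\le\frac{4m\gamma}{\sigma}=\frac\sigma\Gamma.\tag{3}$$

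Let $x':=f(\pi',d^F)$. Lemma 3.1 with $\theta=3\delta$, together with $x_e\le u_e$ and $u_e\ge1$, gives
$$x'_e\le(2\Gamma)^{3\delta}u_e\le2^{\varepsilon/2}u_e\le(1+\varepsilon)u_e.$$

We compute $z:=f(\beta,F\mathbf 1_s)$ and claim that $z(w)\le x'(w)$ for each $w\ne t$. Suppose that this holds for all predecessors of $w$. Using (3) and $x'(v)\le\Gamma$, we get
$$z(w)\le d^F_w-\sigma+\sum_{e=(v,w)}\beta_ex'(v)\le d^F_w+\sum_{e=(v,w)}\pi'_ex'(v)=x'(w).$$
The claim follows by induction. Applying (3) once more, each $e\in\delta^+(v)$ satisfies
$$z_e\le\beta_ex'(v)\le x'_e+\sigma\le(1+2\varepsilon)u_e.$$
Hence, $z/(1+2\varepsilon)$ is a feasible flow of the stated value. □

## 4 Approximability

It remains to find a pair that satisfies (2). We first show that separable convex functions can be minimized quickly over $X_F$ and over $Y$. We then show that few such minimizations suffice.

### 4.1 Separable Convex Subproblems

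Let $N:=\Gamma/\varepsilon$. Each parameter in (1), and its reciprocal, is at most $N^{\mathcal O(1)}$.

**Lemma 4.1:**
Let $F$ be a multiple of $\sigma$ with $X_F\neq\emptyset$. Let $\varphi(x)=\sum_e\varphi_e(x_e)$, where each $\varphi_e\colon[0,\Gamma]\to\mathbb R$ is convex and $N^{\mathcal O(1)}$-Lipschitz and can be evaluated to any accuracy $N^{-\mathcal O(1)}$ in $\log^{\mathcal O(1)}N$ time. Then a point of $X_F$ that minimizes $\varphi$ up to any prescribed additive error $N^{-\mathcal O(1)}$ can be found in $m^{1+o(1)}\log^{\mathcal O(1)}N$ time. The same holds for $Y$.

**Proof:** Let $K=N^{\mathcal O(1)}$ bound both $\Gamma$ and the Lipschitz constants. Consider any traditional flow polytope with fixed supplies and capacities $\bar u\le\Gamma$. Let $x$ be a point of it, let $x^\circ$ be a minimizer, and let $\tau>0$ be small.

Let $\hat\varphi_e$ be the piecewise linear interpolant of $\varphi_e$ at $0$, $\bar u_e$, $x_e$, and those points $x_e\pm2^j\tau$, $j=0,1,\dots$, that lie in $[0,\bar u_e]$. It is convex and $K$-Lipschitz, and $\hat\varphi_e\ge\varphi_e$. We claim that
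$$\hat\varphi_e\Bigl(\frac{x_e+x_e^\circ}{2}\Bigr)\le\frac{\varphi_e(x_e)+\varphi_e(x_e^\circ)}{2}+K\tau.\tag{4}$$
If $|x_e^\circ-x_e|<\tau$, this follows from the Lipschitz bound. Otherwise, some interpolation point $h$ lies between the midpoint and $x_e^\circ$. At both $x_e$ and $h$, the function $\hat\varphi_e$ lies on or below the chord of $\varphi_e$ from $x_e$ to $x_e^\circ$. By convexity, it does so at the midpoint as well.

Replace each edge by parallel edges, one for each linear piece. The length of the piece is the capacity, and its slope is the cost. Minimizing $\sum_e\hat\varphi_e$ is then a minimum cost flow problem. We approximate the slopes to within $\tau$ by multiples of $\tau$, except that pieces shorter than $\tau$ receive cost zero. There are at most two such pieces per edge, so the cost of any flow changes by $\mathcal O(mK\tau)$. By (4), an optimal solution $x^+$ satisfies
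$$\varphi(x^+)-\varphi(x^\circ)\le\tfrac12\bigl(\varphi(x)-\varphi(x^\circ)\bigr)+\mathcal O(mK\tau).$$
The initial gap is at most $mK^2$. For a suitable $\tau=N^{-\mathcal O(1)}$, we therefore need $\mathcal O(\log N)$ repetitions, each with $\mathcal O(\log N)$ pieces per edge.

For $X_F$, choose $\tau$ such that $\sigma/\tau$ is an integer. After scaling by $1/\tau$, all data and iterates are integral. Theorem 2.4 then provides a starting point and all iterates.

The polytope $Y$ is a product over the nodes, so we treat each $v\neq t$ separately. For $h\in[0,\Gamma]$, let $g(h)$ be the minimum cost on $\delta^+(v)$ subject to $y(v)=h$. This is a flow problem on parallel edges with capacities $\alpha_eh$. The method above solves it to any accuracy $\xi=N^{-\mathcal O(1)}$, and its minimum cost flows are found by sorting.

The function $g$ is convex. Scaling a solution shows that it is $K$-Lipschitz. We apply ternary search: evaluate $g$ to accuracy $\xi$ at the two trisection points of the current interval, and discard the outer third next to the larger value. By convexity, each step raises the minimum over the interval by at most $2\xi$. After $\mathcal O(\log N)$ steps, the interval has length at most $\xi/K$. Any of its points is then optimal up to $\mathcal O(\xi\log N)$, and a sufficiently small $\xi$ gives the claim. □

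### 4.2 Balancing Two Convex Sets

In this subsection, $P,Q\subseteq[1,R]^E$ are arbitrary nonempty compact convex sets, $R\ge2$, and $\delta\in(0,1)$. We seek a point in each set such that the two points have small relative differences. Set
$$L:=\lceil\ln(9R)\rceil,\qquad J:=\lceil\log_2R\rceil,\qquad T:=\Bigl\lceil\frac{18JL\sqrt m}{\delta}\Bigr\rceil,\qquad\eta_0:=\frac1{\lceil m^{1/4}\rceil}.$$
Operations on vectors are understood coordinatewise, and $\ln^+z:=\max\{0,\ln z\}$.

**Phases.** The *balancing procedure* maintains weighted sums $A$ and $B$ of points of $P$ and $Q$, their common total weight $\mu$, and a vector $W$ of scales. Initially, $A=B=0$, $\mu=0$, and $W=R\mathbf 1$. There are $J$ phases, each of which consists of three steps:

1. Set $W^0:=W$, $S:=0$, $c:=\mathbf 1$, and $M:=\mathbf 1$.
2. Perform rounds, as described below, until their step lengths sum to at least $T$.
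3. Halve $A$, $B$, $\mu$, and $W$.

The output is the pair $A/\mu\in P$ and $B/\mu\in Q$.

**Rounds.** For a trial step length $\eta\in[0,\eta_0]$, define the *prices*
$$p_e^\pm(z):=\pm\frac{\eta S_e}{W_e^2}+\frac{\ln(z/c_e)}{W^0_e}+\frac{\ln^+(z/M_e)}{W^0_e}-\frac{8L\eta}{TW_e+\eta z},\qquad z\in[1,R].\tag{5}$$
They are increasing in $z$. We compute approximate minimizers
$$a\in P\ \text{ of }\ \sum_e\int_1^{a_e}p_e^+(z)\,dz\qquad\text{and}\qquad b\in Q\ \text{ of }\ \sum_e\int_1^{b_e}p_e^-(z)\,dz.$$

The *load* of the trial is $\max_e\eta^2(a_e+b_e)/W_e$. The trial is accepted in two cases:

- $\eta=\eta_0$ and the load is at most one (a *full* round);
- $\eta<\eta_0$ and the load lies in $[1/4,1]$ (a *short* round).

With the accepted trial, we update
$$\begin{gathered}A\leftarrow A+\frac{\eta a}T,\qquad B\leftarrow B+\frac{\eta b}T,\qquad\mu\leftarrow\mu+\frac\eta T,\qquad W\leftarrow W+\frac{\eta(a+b)}T,\\ S\leftarrow S+\eta(a-b),\qquad c\leftarrow\sqrt{ab},\qquad M\leftarrow\max\{M,a,b\}.\end{gathered}$$

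The first term in (5) counteracts the accumulated difference $S_e$, and the second damps the iteration. The third charges a coordinate for exceeding its previous maximum, which limits the number of coordinates that can force short rounds. The fourth rewards coordinates whose scale is still small.

We record some bounds that hold whether or not $P$ and $Q$ intersect. The step lengths of a phase sum to at most $2T$. Hence, $\mu\le4$ throughout, and $\mu\in[1/2,2]$ after each halving. After $j$ halvings, we have $W=2^{-j}R\mathbf 1+A+B$, where $2\mu\le A_e+B_e\le2R\mu$. Within each phase, it follows that
$$1\le W_e^0\le W_e\le9R,\qquad1\le c_e,M_e\le R,\qquad|S_e|\le2TR.\tag{6}$$

**Lemma 4.2:**
Let $K:=mRT$. An accepted trial can be found with $\mathcal O(\log K)$ minimizations, each to additive error $K^{-\mathcal O(1)}$, such that every $z\in P\cap Q$ satisfies
$$\sum_e\Bigl(p_e^+(a_e)(a_e-z_e)+p_e^-(b_e)(b_e-z_e)\Bigr)\le\frac\eta T.\tag{7}$$

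**Proof:** By (6), the prices are bounded by $K^{\mathcal O(1)}$ in absolute value, and they are $K^{\mathcal O(1)}$-Lipschitz in both their argument and $\eta$. They increase at a rate of at least $1/(9R^2)$, so both objectives are strongly convex with this modulus. A suitable objective error $K^{-\mathcal O(1)}$ therefore places $a$ and $b$ within any prescribed distance $K^{-\mathcal O(1)}$ of the exact minimizers.

For the exact minimizers, the left-hand side of (7) is nonpositive by first-order optimality. Every accepted trial has $\eta\ge\min\{\eta_0,(8R)^{-1/2}\}$. We can thus choose the accuracy such that (7) holds for each accepted trial, and such that each computed load is within $1/4$ of the load of the exact minimizers.

We first try $\eta_0$. If its load exceeds one, we bisect $[0,\eta_0]$ until a trial is accepted. During the bisection, we keep a left endpoint with computed load below $1/4$ and a right endpoint with computed load above one. The exact loads at the endpoints then differ by at least $1/4$. By strong convexity, the exact minimizers, and hence the exact load, are $K^{\mathcal O(1)}$-Lipschitz in $\eta$. The interval therefore always has length at least $K^{-\mathcal O(1)}$, so the bisection ends after $\mathcal O(\log K)$ trials. □

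We now analyze a single coordinate. Bars denote values at the end of a phase, before the halving.

**Lemma 4.3:**
Fix a phase and a coordinate $e$, and omit the index $e$. With sums taken over the rounds of the phase,
$$\sum\bigl(p^+(a)+p^-(b)\bigr)\le\frac{4L}{W^0}-\frac{16L}{\bar W},\tag{8}$$
$$\sum\bigl(a\,p^+(a)+b\,p^-(b)\bigr)\ge\frac{\bar S^2}{2\bar W^2}+\frac{\bar M-1}{W^0}-16L^2.\tag{9}$$

**Proof:** Primes denote values after a round. We treat the four terms of (5) in turn.

In (8), the first terms cancel. The second terms contribute $2\ln(c'/c)/W^0$ per round, and the third terms contribute at most $2\ln(M'/M)/W^0$. Each of these telescopes to at most $2L/W^0$. Both $TW+\eta a$ and $TW+\eta b$ are at most $T\bar W$, and the step lengths sum to at least $T$. The fourth terms thus contribute at most $-16L/\bar W$ in total. This proves (8).

For (9), the acceptance rule gives $\eta^2(a+b)\le W$. Since $(a-b)^2\le2(a+b)(\sqrt a-\sqrt b)^2$, we obtain
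$$\frac{\eta^2(a-b)^2}{2W^2}\le\frac{(\sqrt a-\sqrt b)^2}{W}\le\frac{(\sqrt a-\sqrt b)^2}{W^0}.$$
As $W'\ge W$, the first terms of a round contribute
$$\frac{\eta S(a-b)}{W^2}=\frac{S'^2-S^2-\eta^2(a-b)^2}{2W^2}\ge\frac{S'^2}{2W'^2}-\frac{S^2}{2W^2}-\frac{(\sqrt a-\sqrt b)^2}{W^0}.$$
By the inequality $z\ln(z/c)\ge z-c$, the second terms contribute at least
$$\frac{a+b-2c}{W^0}=\frac{(\sqrt a-\sqrt b)^2+2(c'-c)}{W^0}.$$
By the same inequality, the third terms contribute at least $(M'-M)/W^0$. Finally,
$$\frac{\eta a}{TW+\eta a}\le\ln\Bigl(1+\frac{\eta a}{TW}\Bigr)\le\ln\frac{W'}W,$$
and likewise for $b$. The fourth terms therefore contribute at least $-16L\ln(W'/W)$.

When these four bounds are added, the terms $(\sqrt a-\sqrt b)^2/W^0$ cancel, and all other terms telescope over the rounds. Since $\bar c\ge1$ and $\ln(\bar W/W^0)\le L$, inequality (9) follows. □

**Lemma 4.4:**
If $P\cap Q\ne\emptyset$, then each phase satisfies
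$$\bigl\|\bar S/\bar W\bigr\|_2\le9L\sqrt m\qquad\text{and}\qquad\sum_e\frac{\bar M_e}{W_e^0}\le38mL^2.$$

**Proof:** Each phase is finite because the accepted step lengths are bounded away from zero. Fix $z\in P\cap Q$ and let $\Phi:=\sum_ez_e/W_e^0$. We sum (7) over the rounds of the phase. The right-hand sides add up to at most $2\le mL^2$. Inserting (8) and (9) yields
$$\sum_e\left(\frac{\bar S_e^2}{2\bar W_e^2}+\frac{\bar M_e-1}{W_e^0}\right)+16L\sum_e\frac{z_e}{\bar W_e}\le4L\Phi+17mL^2.\tag{10}$$

All terms on the left are nonnegative. The value of $\Phi$ in the next phase is therefore
$$2\sum_e\frac{z_e}{\bar W_e}\le\frac\Phi2+\frac{17}8mL.$$
Since $\Phi\le m$ in the first phase, induction shows that $\Phi\le5mL$ in all phases. The right-hand side of (10) is thus at most $37mL^2$. Both claims follow, the second by using $W^0_e\ge1$. □

**Theorem 4.5:**
If $P\cap Q\ne\emptyset$, each phase has at most $1600\,m^{1/4}TL^3$ rounds. The procedure then ends after $\mathcal O(m^{3/4}\delta^{-1}\log^6R)$ rounds with points $a^*\in P$ and $b^*\in Q$ such that
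$$\sum_e\left(\frac{a_e^*-b_e^*}{a_e^*+b_e^*}\right)^2\le\delta^2.$$

**Proof:** A phase has at most $T/\eta_0\le2m^{1/4}T$ full rounds. In each short round, some coordinate $e$ satisfies $\eta^2(a_e+b_e)\ge W_e/4$. We call it a *witness* of the round. A witness satisfies
$$2\bar M_e\ge a_e+b_e\ge\frac{W_e^0}{4\eta_0^2}.$$
By Lemma 4.4, at most $304\,mL^2\eta_0^2$ distinct coordinates are witnesses during one phase.

Whenever $e$ is a witness, its scale $W_e$ is multiplied by
$$1+\frac{\eta(a_e+b_e)}{TW_e}\ge1+\frac1{4\eta T}\ge1+\frac1{4\eta_0T}.$$
By (6) and $\eta_0T\ge1$, this happens at most $L(1+4\eta_0T)\le5\eta_0TL$ times per phase. The number of short rounds in a phase is thus at most
$$1520\,m\eta_0^3TL^3\le1520\,m^{1/4}TL^3.$$
This proves the bounds on the number of rounds.

Let $\bar S^{(j)}$ and $\bar W^{(j)}$ belong to phase $j\in\{1,\dots,J\}$. At termination,
$$A-B=\frac1T\sum_{j=1}^J2^{j-J-1}\bar S^{(j)}\qquad\text{and}\qquad W\ge2^{j-J-1}\bar W^{(j)}\quad\text{for each }j.$$
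Moreover, $2^{-J}R\le1\le A_e+B_e$, so $W\le2(A+B)$. The triangle inequality and Lemma 4.4 give
$$\left\|\frac{A-B}{A+B}\right\|_2\le\frac2T\sum_{j=1}^J\left\|\frac{\bar S^{(j)}}{\bar W^{(j)}}\right\|_2\le\frac{18JL\sqrt m}{T}\le\delta.$$
Dividing $A$ and $B$ by $\mu$ does not change the left-hand side. □

### 4.3 The Approximation Scheme

We can now combine the preceding results.

**Theorem 4.6:**
Consider an acyclic generalized processing network with $m$ edges, rational flow ratios, and integral capacities of at most $U$. For each $\varepsilon\in(0,1/2]$, a feasible flow of value at least $(1-\varepsilon)\mathrm{OPT}$ can be computed deterministically with
$$m^{7/4+o(1)}\cdot\varepsilon^{-1}\cdot\log^{\mathcal O(1)}(mU/\varepsilon)$$
arithmetic operations and comparisons.

**Proof:** It suffices to achieve the factor $1-4\varepsilon$ when $\varepsilon\le1/4$ is the reciprocal of an integer. We establish Assumption 2.2 and use the parameters (1).

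We test a multiple $F\in[0,mU]$ of $\sigma$ as follows. A traditional flow computation decides whether $X_F$ is empty, in which case we reject $F$. Otherwise, we run the balancing procedure with
$$R:=1+\Gamma/\gamma,\qquad P:=\mathbf 1+X_F/\gamma,\qquad Q:=\mathbf 1+Y/\gamma.$$
We reject $F$ if a phase exceeds the number of rounds given in Theorem 4.5. If the procedure finishes, we put $x:=\gamma(a^*-\mathbf 1)$ and $y:=\gamma(b^*-\mathbf 1)$, and we accept $F$ exactly if (2) holds. Note that
$$\frac{a_e^*-b_e^*}{a_e^*+b_e^*}=\frac{x_e-y_e}{x_e+y_e+2\gamma}.$$
By Lemma 3.2 and Theorem 4.5, every tested $F\le(1-\varepsilon)\mathrm{OPT}$ is accepted. By Theorem 3.3, every accepted $F$ yields a feasible flow of value $F/(1+2\varepsilon)$.

We regard $0$ as accepted and $mU+\sigma$ as rejected. With $\mathcal O(\log N)$ tests, bisection finds an accepted $F$ such that $F+\sigma$ is rejected. This does not require the outcome of the test to be monotone in $F$. Since $\sigma\le\varepsilon\le\varepsilon\,\mathrm{OPT}$, we get $F\ge(1-2\varepsilon)\mathrm{OPT}$. The resulting flow has value at least $(1-4\varepsilon)\mathrm{OPT}$.

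For the running time, note that $R,T\le N^{\mathcal O(1)}$ and $1/\delta=\mathcal O(\varepsilon^{-1}\log N)$. By Lemma 4.2 and the limit on the number of rounds, all tests together use $m^{3/4}\varepsilon^{-1}\log^{\mathcal O(1)}N$ minimizations, each to accuracy $N^{-\mathcal O(1)}$.

In the variables $x$ and $y$, the objectives are separable, convex, and $N^{\mathcal O(1)}$-Lipschitz. The integrals of (5) have closed forms in terms of logarithms, which need to be evaluated to only $\mathcal O(\log N)$ bits. We store $c_e^2$ instead of $c_e$, so the state of the procedure stays rational. Lemma 4.1 thus performs each minimization in $m^{1+o(1)}\log^{\mathcal O(1)}N$ time, which gives the stated bound. □

## 5 Series-Parallel Graphs

Let $G$ now be a two-terminal series-parallel graph with terminals $s$ and $t$. It is built from single edges by parallel compositions $H_1\mid H_2$ and series compositions $H_1\circ H_2$, where the latter identifies the sink of $H_1$ with the source of $H_2$. A decomposition tree can be found in linear time (Valdes et al., 1982). In this section, the capacities may be arbitrary nonnegative rationals.

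For a subgraph $H$ in the decomposition tree, let $\kappa(H)$ be its maximum flow value as a network of its own. For $F\ge0$, an *$F$-bounded flow* in $H$ is defined like a feasible flow, except that the ratio constraints at the source of $H$ are replaced by $x_e\le\alpha_eF$. Let $g_H(F)$ be the maximum value of an $F$-bounded flow in $H$.

**Lemma 5.1:**
For $F\ge0$, we have $g_H(F)\ge F$ if and only if $F\le\kappa(H)$. Moreover,
$$g_e(F)=\min\{u_e,\alpha_eF\},\qquad g_{H_1\mid H_2}=g_{H_1}+g_{H_2},\qquad g_{H_1\circ H_2}=\min\{g_{H_1},\kappa(H_2)\}.$$

**Proof:** Both feasible flows and $F$-bounded flows can be scaled down to any smaller value. A feasible flow of value $F$ is the same as an $F$-bounded flow of value $F$, which proves the first claim.

The formula for an edge is immediate. In a parallel composition, no constraint on an $F$-bounded flow links the two parts. In a series composition, all edges that leave the common node belong to $H_2$. An $F$-bounded flow therefore consists of an $F$-bounded flow in $H_1$ and a feasible flow of the same value in $H_2$. □

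We solve the inequality $g_H(F)\ge F$ without constructing all breakpoints of $g_H$. A *min-sum tree* is a rooted tree in which each node $i$ holds two affine functions $p_i$ and $q_i$ of $F$ and represents the function
$$g_i=\min\Bigl\{p_i,\ q_i+\sum_{j\text{ child of }i}g_j\Bigr\}.$$

**Lemma 5.2:**
Let $g$ be the function at the root of a min-sum tree with $k$ nodes, and let $C\ge0$ be given. Suppose that $\{F\in[0,C]:g(F)\ge F\}$ is an interval $[0,\kappa]$. Then $\kappa$ can be computed in $\mathcal O(k)$ time.

**Proof:** We maintain a closed interval $I\ni\kappa$, initially $[0,C]$, and a tree whose root function agrees with $g$ on $I$. If the tree has a single node $i$, then $\kappa$ is the largest $F\in I$ with $p_i(F)\ge F$ and $q_i(F)\ge F$. It thus suffices to remove at least $k/6$ nodes from a tree with $k\ge2$ nodes in $\mathcal O(k)$ time.

Let $\ell$ be the number of leaves. Fewer than $\ell$ nodes have several children, and at most $\ell$ nodes have a leaf as their only child. Hence, at least $k-3\ell$ nodes $i$ have a single child $j$ that is not a leaf. Among these nodes $i$, we select those of even depth or those of odd depth, whichever are more numerous. The selected pairs $(i,j)$ are disjoint.

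With each selected pair, we associate the comparison of $p_i$ and $q_i+p_j$. With each leaf $i$, we associate the comparison of $p_i$ and $q_i$. The number of comparisons is at least
$$\ell+\tfrac12\max\{0,k-3\ell\}\ge k/3.$$

A comparison is *settled* if one of its functions is at most the other throughout $I$. Each unsettled comparison has a crossing point in the interior of $I$. If there are any, we find the median $F_0$ of these points by linear-time selection and evaluate $g(F_0)$. We keep the part of $I$ to the right of $F_0$ if $g(F_0)\ge F_0$, and the part to the left otherwise, including $F_0$ in both cases. Now at least half of all comparisons are settled.

For each settled pair $(i,j)$, we merge $j$ into $i$. The merged node has the children of $j$ and holds the functions $\min\{p_i,q_i+p_j\}$ and $q_i+q_j$, both of which are affine on $I$. Afterwards, we delete each settled leaf and add its function, which is affine on $I$, to the function $q$ of its parent. These operations preserve the root function on $I$ and remove at least $k/6$ nodes. □

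**Theorem 5.3:**
A maximum flow in a two-terminal series-parallel generalized processing network can be computed in strongly polynomial time with $\mathcal O(m)$ arithmetic operations and comparisons.

**Proof:** In the decomposition tree, cut the link from each series composition $H_1\circ H_2$ to its second child $H_2$. This divides the tree into pieces of total size $\mathcal O(m)$. We process them from the bottom up and compute $\kappa(H)$ for the root $H$ of each piece.

Let $C:=\sum_eu_e$. By Lemma 5.1, a piece becomes a min-sum tree for $g_H$ if we set

- $(p,q):=(u_e,\alpha_eF)$ at an edge $e$,
- $(p,q):=(C,0)$ at a parallel composition, and
- $(p,q):=(\kappa(H_2),0)$ at a series composition $H_1\circ H_2$.

The values $\kappa(H_2)$ are known from pieces processed earlier. Lemmas 5.1 and 5.2 yield $\kappa(H)$ in time linear in the size of the piece. We thus obtain $\kappa(G)=\mathrm{OPT}$ in $\mathcal O(m)$ time.

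We recover the flow from the top down, starting with the required value $\kappa(G)$ for $G$. Suppose that the root $H$ of a piece has to carry a feasible flow of value $F\le\kappa(H)$. We evaluate all functions of the original piece at $F$ and assign the amount $F\le g_H(F)$ to its root. Amounts are then passed down as follows:

- A parallel composition with amount $h$ passes $\min\{h,g_{H_1}(F)\}$ to $H_1$ and the rest to $H_2$.
- A series composition with amount $h$ passes $h$ to $H_1$ and requires the value $h\le\kappa(H_2)$ from the piece rooted at $H_2$.

By Lemma 5.1, no subgraph $H'$ in the piece receives more than $g_{H'}(F)$. By induction, the amounts at the edges of $H$ form an $F$-bounded flow of value $F$, which is a feasible flow. Each piece is evaluated once, so the recovery takes $\mathcal O(m)$ time.

Finally, each $\kappa(H)$ is the optimal value of a linear program formed from the input, and all coefficients in Lemma 5.2 are sums of such values and of input numbers. Hence, all numbers have polynomial encoding length. □

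## 6 Conclusion

Treating flow conservation and the flow ratios separately makes fast minimum cost flow algorithms available for acyclic generalized processing networks. This lowers the exponent of $m$ in the approximation scheme from $2$ to $7/4+o(1)$ and makes the dependence on $1/\varepsilon$ nearly linear, at the price of a polylogarithmic dependence on the capacities. On series-parallel graphs, the exact problem can be solved in linear time.

| Graph class | Holzhauser, Krumke, and Thielen | This paper |
|---|---|---|
| Acyclic, $(1-\varepsilon)$-approximate | $\mathcal O(\varepsilon^{-2}m^2\log m)$ | **Theorem 4.6:** $m^{7/4+o(1)}\varepsilon^{-1}\log^{\mathcal O(1)}(mU/\varepsilon)$ |
| Series-parallel, exact | $\mathcal O(m(n+\log m))$ | **Theorem 5.3:** $\mathcal O(m)$ |

Table 1: Numbers of arithmetic operations. Theorem 4.6 assumes integral capacities of at most $U$.

Several questions remain. The balancing procedure needs a total step length of only about $\sqrt m/\delta$, and the further factor $m^{1/4}$ arises from the restriction on individual steps. Avoiding it would give the exponent $3/2$. We also do not know whether a subquadratic bound can be made independent of $U$, or whether one holds for graphs with cycles, where the proof of Lemma 3.1 does not apply.

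## References

- J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford (2023). A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*.
- J. Carlson and D. Eppstein (2006). The weighted maximum-mean subtree and other bicriterion subtree problems. *SWAT*. arXiv:cs/0503023.
- L. Chen, A. Graur, and A. Sidford (2025). Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva (2022). Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.
- P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*.
- M. B. Cohen, Y. T. Lee, and Z. Song (2019). Solving linear programs in the current matrix multiplication time. *STOC*.
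- S. Dong, Y. T. Lee, and G. Ye (2021). A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. *STOC*. arXiv:2011.05365.
- C. Dwork, G. N. Rothblum, and S. Vadhan (2010). Boosting and differential privacy. *FOCS*.
- D. S. Hochbaum and J. G. Shanthikumar (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37.
- M. Holzhauser (2016). *Generalized Network Improvement and Packing Problems*, Chapter 6. Springer.
- M. Holzhauser and S. O. Krumke (2016). A generalized approximation framework for fractional network flow and packing problems. arXiv:1612.05474.
- M. Holzhauser, S. O. Krumke, and C. Thielen (2017). Maximum flows in generalized processing networks. *Journal of Combinatorial Optimization* 33.
- C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang (2020). Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*.
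- Y. Li, J. Tang, and C. Fang (2026). Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.
- I. Mironov (2017). Rényi differential privacy. *CSF*.
- R. D. C. Monteiro and B. F. Svaiter (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization* 23.
- OpenAI (2026). Strongly polynomial linear programming. Preprint, November 24, 2026.
- J. Valdes, R. E. Tarjan, and E. L. Lawler (1982). The recognition of series parallel digraphs. *SIAM Journal on Computing* 11.
- H. Wang and A. Banerjee (2014). Bregman alternating direction method of multipliers. *NIPS*.
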